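# Nonconvex Stochastic Nested Optimization with Any Number of Nonsmooth Penalties in Õ(ε⁻³) Proximal Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a smooth nonconvex nested expectation plus an average of $m$ nonsmooth penalties, each composed with its own linear or smooth map. Wang (2019) sought to solve such problems by ADMM at the $O(\epsilon^{-3})$ cost of proximal methods. However, ADMM updates all $m$ blocks in every iteration, and the best bound on proximal steps that does not grow with $m$ has been $O(\epsilon^{-4})$. We give an ADMM-type method that reaches gradient residual $\epsilon$ and constraint residual $\delta$ with $\tilde O(\delta^{-1}\epsilon^{-2})$ proximal steps on single penalties. The bound holds for every $m$, including $m=\infty$, and needs no rank condition. The nested term still costs $O(\epsilon^{-3})$ samples. For large $m$ we prove a matching lower bound, up to logarithms, against all randomized algorithms.

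## 1 Introduction

Our problem is

$$\min_{x\in\mathbb R^d}\ \Phi(x)=F(x)+\mathbf E_j\, r_j(c_j(x)),\qquad F(x)=\mathbf E_{\xi_2}f_{2,\xi_2}\big(\mathbf E_{\xi_1}f_{1,\xi_1}(x)\big).\tag{1}$$

The maps $c_j$ are smooth. Each $r_j$ is nonsmooth and has an easy proximal map, but the penalty as a whole does not.

When $j$ is uniform on $[m]$ and $c_j(x)=A_jx$, splitting gives a multi-block problem of the type studied by Wang (2019):

$$\min_{x,y}\ F(x)+\frac1m\sum_{j=1}^m r_j(y_j)\quad\text{s.t.}\quad A_jx=y_j,\ \ j\in[m].\tag{2}$$

The graph-guided lasso has this form, with one block per edge. When $j$ indexes data, (1) also covers a smooth model fitted with the hinge, absolute or quantile loss.

## 2 Motivation and Previous Works

If the proximal map of the whole penalty is available, nested variance reduction needs $O(\epsilon^{-3})$ samples (Zhang and Xiao, 2019). Wang (2019) proposed ADMM to keep this cost when that map is unavailable. Two obstacles remain. First, the analysis recovers the multiplier $z$ from $A^Tz$, where $A$ is the stacked constraint matrix. This is justified under full row rank, which fails once $m>d$. Second, every iteration takes $m$ proximal steps, and the sample count omits them.

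We therefore count proximal steps on single blocks. The table lists the best bounds we know for (2) with convex Lipschitz penalties, no rank condition, and all KKT residuals at most $\epsilon$. The middle three rows apply the cited methods with $\nabla F$ given.

| Method | Proximal steps |
|---|---|
| Variable smoothing (Böhm and Wright, 2021); stochastic ADMM (Jin et al., 2025) | $O(m\epsilon^{-3})$ |
| Smoothing and accelerated proximal point (Kong and Monteiro, 2021) | $\tilde O(m\epsilon^{-5/2})$ |
| Smoothing and accelerated variance reduction (Lan and Yang, 2019) | $\tilde O(m\epsilon^{-2}+\sqrt m\,\epsilon^{-5/2})$ |
| Stochastic model-based methods (Davis and Drusvyatskiy, 2019); smoothing and SPIDER (Fang et al., 2018) | $O(\epsilon^{-4})$ |
| This paper | $\tilde O(\epsilon^{-3})$ |

Related lower bounds concern affinely constrained problems (Liu et al., 2023) and deterministic minimax problems (Zhang et al., 2026). Their oracles access all blocks at once.

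## 3 Contribution

Let $G$ be the Lipschitz constant of the penalties and $\Delta$ the initial gap. We show that, with many penalties, the number of proximal steps needed for gradient residual $\epsilon$ and constraint residual $\delta$ in (2) has leading term

$$\tilde\Theta\Big(\frac{G\Delta}{\delta\,\epsilon^2}\Big).$$

- **Upper bound (Theorem 7.1).** At $\delta=\epsilon$, samples, proximal steps and matrix-vector products all number $\tilde O(\epsilon^{-3})$. The method stores only logarithmically many vectors. It also handles weakly convex $r_j$ and nonlinear $c_j$.
- **Lower bound (Theorem 8.1).** At $\delta=\epsilon$, every randomized algorithm needs $\Omega(\epsilon^{-3})$ proximal steps for the guarantee we achieve, as soon as $m\gtrsim1/\epsilon$. The third row of the table shows that this threshold on $m$ is sharp up to logarithms.
- **A separation.** Making the gradient of the Moreau envelope small needs $\Omega(\epsilon^{-4})$ proximal steps. Thus the stopping criterion of ADMM is cheaper by a factor of about $1/\epsilon$.

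Several ingredients are borrowed. Gradient estimators with checkpoints at many scales appear in Zhou et al. (2018) and, in binary-tree form, in Asi et al. (2021). Sun and Sun (2024) move the multiplier against its usual direction in deterministic nonconvex ADMM. Our lower bound uses random rotations (Woodworth and Srebro, 2016; Carmon et al., 2020) and spreads each hidden direction over all components, as in Peng et al. (2026).

The new step is to put proximal terms on the constraint residual at every time scale. The decrease they create pays for the variance of sampling the blocks.

## 4 Assumptions and Notations

Norms are Euclidean or operator norms. All random functions are measurable, and the expectations in (1) are finite. We write $f_i=\mathbf E f_{i,\xi_i}$ and assume:

1. Each $f_{i,\xi_i}$ is $\ell_i$-Lipschitz with an $L_i$-Lipschitz derivative, and $\mathbf E\|f_{1,\xi_1}(x)-f_1(x)\|^2\le\sigma_0^2$.
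2. Each $r_j$ is $G$-Lipschitz, and $r_j+\frac\omega2\|\cdot\|^2$ is convex.
3. Each $c_j$ is $1$-Lipschitz with an $L_c$-Lipschitz Jacobian $c_j'$.
4. $\Phi(x^0)-\inf\Phi\le\Delta$.

For (2) with convex penalties, $\omega=L_c=0$. Put

$$L_F=\ell_2L_1+\ell_1^2L_2>0,\qquad \sigma^2=2\ell_1^2\ell_2^2+\ell_1^2L_2^2\sigma_0^2 .$$

Then $F$ is $L_F$-smooth. In the *finite sum case*, $\xi_i$ is uniform on $N_i$ values. Otherwise we are in the *online case*. A *block call* evaluates, for one $j$, the map $c_j$, one product with $c_j'^T$, and one proximal map of $r_j$.

**Definition 4.1.** A point $x$ is *$(\epsilon,\delta)$-stationary* if there are $y_j$ and $z_j\in\partial r_j(y_j)$ with

$$\mathbf E_j\|c_j(x)-y_j\|^2\le\delta^2,\qquad \big\|\nabla F(x)+\mathbf E_j\,c_j'(x)^Tz_j\big\|\le\epsilon .$$

It is *blockwise* $(\epsilon,\delta)$-stationary if, moreover, $\|c_j(x)-y_j\|\le\delta$ for every $j$.

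These are the KKT residuals used by Wang (2019), once the constraints of (2) are scaled by $m^{-1/2}$ so that $\|A\|\le1$. The third residual used there is zero here. A blockwise stationary point becomes exactly stationary after shifting each $c_j$ by at most $\delta$ and tilting $F$ by at most $\epsilon$.

## 5 Main Result

Let $Q$ be any differentiable function of the residual $e=c_j(x)-y$, and let $y$ minimize $r_j(y)+Q(e)$. Then $z=\nabla Q(e)$ lies in $\partial r_j(y)$, and the gradient in $x$ is $c_j'(x)^Tz$. So a proximal term added to $Q$ does not bias the stationarity condition. It is absorbed into the multiplier. We add one such term for each dyadic time scale.

Fix an integer $H\ge2$ and $\rho>0$ with $\rho\ge2\omega$. For $k\ge0$ and $0\le l\le H$, define

$$[k]_l=2^l\lfloor k/2^l\rfloor,\qquad \nu(k)=\max\{l\le H:\ 2^l\text{ divides }k\}.$$

Thus $[k]_l=k$ exactly when $l\le\nu(k)$. If $\nu(k)<H$, the *parent* of $k$ is $k^-=k-2^{\nu(k)}=[k]_{\nu(k)+1}$.

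Given $x^0,x^1,\dots$, define recursively, for every $j$,

$$\begin{aligned}
\hat Q_j^k(e)&=\frac\rho2\|e\|^2+\frac{\rho}{2H}\sum_{\nu(k)<l<H}\|e-e_j^{[k]_l}\|^2,\\
y_j^k&=\arg\min_y\ r_j(y)+\hat Q_j^k\big(c_j(x^k)-y\big),\\
e_j^k&=c_j(x^k)-y_j^k,\qquad z_j^k=\nabla\hat Q_j^k(e_j^k),\qquad p_j^k=c_j'(x^k)^Tz_j^k .
\end{aligned}\tag{3}$$

Let $n_k$ be the number of terms in the sum, and put

$$\rho_k=\rho\Big(1+\frac{n_k}H\Big),\qquad \lambda_j^k=-\frac\rho H\sum_{\nu(k)<l<H}e_j^{[k]_l}.$$

Then (3) reads

$$y_j^k=\operatorname{prox}_{r_j/\rho_k}\big(c_j(x^k)+\lambda_j^k/\rho_k\big),\qquad z_j^k=\lambda_j^k+\rho_ke_j^k.\tag{4}$$

This is the ADMM block update with a different incoming multiplier. ADMM adds up all past residuals, whereas $\lambda_j^k$ uses fewer than $H$ of them, with the opposite sign.

Since $[[k]_l]_{l'}=[k]_{\max(l,l')}$, block $j$ at time $k$ depends only on the checkpoints $x^{[k]_l}$. It can be rebuilt whenever $j$ is sampled, so unsampled blocks cost nothing.

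Our goal is to make the gradient residual

$$\mathcal G^k=\nabla F(x^k)+\mathbf E_j\,p_j^k$$

small. Section 6 estimates the second term. Section 7 estimates the first and proves the upper bound. Section 8 proves the lower bound.

## 6 Dyadic Mini-Batch Estimator

**Algorithm 1.** Given $x^0,\rho,\eta,H,K$, do the following for $k=0,\dots,K-1$.

1. Draw a batch $\mathcal S^k$ of $2^{\nu(k)}$ independent indices $j$.
2. For each $j\in\mathcal S^k$, evaluate (4) at the times $[k]_H,\dots,[k]_0$, in this order.
3. If $\nu(k)=H$, set $u^k=2^{-H}\sum_{j\in\mathcal S^k}p_j^k$. Otherwise set
$$u^k=u^{k^-}+2^{-\nu(k)}\sum_{j\in\mathcal S^k}\big(p_j^k-p_j^{k^-}\big).$$
4. Obtain the estimate $g^k$ of $\nabla F(x^k)$ defined in Section 7.
5. Set $x^{k+1}=x^k-\eta(g^k+u^k)$.

Output $x^k$ and its checkpoints, for $k$ uniform in $\{0,\dots,K-1\}$.

**Lemma 6.1 (Bound on the dual variable).** For all $j,k$, we have $z_j^k\in\partial r_j(y_j^k)$, $\|z_j^k\|\le G$ and $\|e_j^k\|\le G/\rho$.

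*Proof.* The inclusion is the optimality condition in (3), and it gives $\|z_j^k\|\le G$. By (4) and induction on $k$,

$$\rho_k\|e_j^k\|\le G+\|\lambda_j^k\|\le G(1+n_k/H).\qquad\square$$

Define the potential

$$R_k=F(x^k)+\mathbf E_j\big[r_j(y_j^k)+\hat Q_j^k(e_j^k)\big].$$

Let $\zeta_k=\mathbf E_j\|z_j^k-z_j^{k^-}\|^2$ if $\nu(k)<H$, and $\zeta_k=0$ otherwise.

**Lemma 6.2 (Decrease of the potential).** Let $\beta=L_F+GL_c+2\rho$. For any sequence $(x^k)$ and all $k\ge1$,

$$R_k\le R_{k-1}+\langle\mathcal G^{k-1},x^k-x^{k-1}\rangle+\frac\beta2\|x^k-x^{k-1}\|^2-\frac{\zeta_k}{16\rho H}.$$

Moreover, $R_0\le\Phi(x^0)$ and $R_k\ge\inf\Phi-G^2/(2\rho)$.

*Proof.* Fix $j$ and drop it from the notation. Let

$$Q^k(e)=\frac\rho2\|e\|^2+\frac\rho{2H}\sum_{0\le l<H}\|e-e^{[k]_l}\|^2 .$$

The terms added to $\hat Q^k$ are centered at $e^k$. Hence $Q^k(e^k)=\hat Q^k(e^k)$ and $\nabla Q^k(e^k)=z^k$.

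Put $e'=c(x^k)-y^{k-1}$. We bound $V=r(y^{k-1})+Q^{k-1}(e')$ from both sides.

The quadratic $Q^{k-1}$ has Hessian $2\rho I$, and $e'-e^{k-1}=c(x^k)-c(x^{k-1})$. By Assumption 3 and Lemma 6.1,

$$V\le r(y^{k-1})+\hat Q^{k-1}(e^{k-1})+\langle p^{k-1},x^k-x^{k-1}\rangle+\Big(\frac{GL_c}2+\rho\Big)\|x^k-x^{k-1}\|^2.\tag{5}$$

Suppose $\nu(k)<H$. Then $[k-1]_l=[k]_l$ for $l>\nu(k)$, and $[k-1]_{\nu(k)}=k^-$. Therefore

$$Q^{k-1}(e')\ge\hat Q^k(e')+\frac\rho{2H}\|e'-e^{k^-}\|^2.$$

The function minimized by $y^k$ is strongly convex with modulus at least $\rho-\omega\ge\rho/H$. Since $y^k-y^{k-1}=e'-e^k$,

$$V-r(y^k)-\hat Q^k(e^k)\ge\frac\rho{2H}\Big(\|e'-e^k\|^2+\|e'-e^{k^-}\|^2\Big)\ge\frac\rho{4H}\|e^k-e^{k^-}\|^2.\tag{6}$$

Next, $[k^-]_l=k^-$ for $l\le\nu(k)$, and $[k^-]_l=[k]_l$ for $l>\nu(k)$. So

$$z^{k^-}=\nabla Q^{k^-}(e^{k^-})=\nabla\hat Q^k(e^{k^-}).$$

It follows that $\|z^k-z^{k^-}\|\le2\rho\|e^k-e^{k^-}\|$. The right side of (6) is thus at least $\|z^k-z^{k^-}\|^2/(16\rho H)$.

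If $\nu(k)=H$, then $Q^{k-1}\ge\hat Q^k$, and the left side of (6) is nonnegative. In both cases, combine with (5), average over $j$, and add the smoothness inequality for $F$.

Finally, comparing with $y=c(x^0)$ gives $R_0\le\Phi(x^0)$. The lower bound on $R_k$ follows from

$$r(y^k)+\hat Q^k(e^k)\ge r(c(x^k))-G\|e^k\|+\tfrac\rho2\|e^k\|^2.\qquad\square$$

From now on, $S=\sum_{k<K}\mathbf E\|x^{k+1}-x^k\|^2$.

**Lemma 6.3 (Variance).** Algorithm 1 satisfies

$$\sum_{k<K}\mathbf E\|u^k-\mathbf E_jp_j^k\|^2\le\frac{KG^2}{2^H}+2\sum_{k<K}\mathbf E\zeta_k+2^{H+1}G^2L_c^2\,S .$$

*Proof.* The whole family $(p_j^s)_j$ is determined by $x^0,\dots,x^s$, before $\mathcal S^s$ is drawn. So the sampling errors $\chi_s$ of the averages in step 3 are martingale differences.

The error of $u^k$ is the sum of $\chi_s$ over the chain $s=k,k^-,(k^-)^-,\dots,[k]_H$. Its second moment is the sum of theirs. The last member of each chain contributes at most $G^2/2^H$.

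An index $s$ with $\nu(s)<H$ belongs to the chain of $k$ only if $s\le k<s+2^{\nu(s)}$. Its batch has size $2^{\nu(s)}$, so its total contribution is at most

$$\mathbf E\,\mathbf E_j\|p_j^s-p_j^{s^-}\|^2\le2\mathbf E\zeta_s+2G^2L_c^2\,\mathbf E\|x^s-x^{s^-}\|^2 .$$

The intervals $[s^-,s)$ with $\nu(s)=l$ are disjoint and have length $2^l$. By Cauchy–Schwarz,

$$\sum_s\mathbf E\|x^s-x^{s^-}\|^2\le\sum_{l<H}2^lS\le2^HS.\qquad\square$$

## 7 SARAH/SPIDER Estimator

We use the estimator of Nguyen et al. (2017) and Fang et al. (2018), nested as in Zhang and Xiao (2019) and Wang (2019).

To *track* $\mathbf E\phi_\xi(a_i)$ along a sequence $(a_i)$, proceed as follows. When $q$ divides $i$, restart with the mean of $q^2$ fresh samples, or with the exact mean in the finite sum case. Otherwise, add the mean of $q$ fresh differences $\phi_\xi(a_i)-\phi_\xi(a_{i-1})$ to the previous estimate.

We update once every $J$ iterations, at the points $\hat x_i=x^{iJ}$. Let $\Pi$ be the projection onto the ball of radius $\ell_2$. With independent batches, and in this order:

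- $Y_i$ tracks $f_1(\hat x_i)$;
- $Z_i$ tracks $\nabla f_2(Y_i)$;
- $\hat g_i$ tracks $f_1'(\hat x_i)^T\Pi Z_i$.

Set $g^k=\hat g_{\lfloor k/J\rfloor}$.

**Lemma 7.1 (Nested gradient).** We have

$$\sum_{k<K}\mathbf E\|g^k-\nabla F(x^k)\|^2\le\frac{6K\sigma^2}{q^2}+20L_F^2J^2S.$$

The first term is absent in the finite sum case.

*Proof.* Let $D_i=\|\hat x_i-\hat x_{i-1}\|$. Between restarts, the sampled differences for $Y$, $Z$ and $\hat g$ are bounded, in turn, by $\ell_1D_i$, $\ell_1L_2D_i$ and $L_FD_i$. At a restart, the variances of single samples are at most $\sigma_0^2$, $\ell_2^2$ and $\ell_1^2\ell_2^2$.

If $\chi^Y,\chi^Z,\chi^g$ are the three tracking errors, then

$$\|\hat g_i-\nabla F(\hat x_i)\|\le\|\chi^g\|+\ell_1\|\chi^Z\|+\ell_1L_2\|\chi^Y\|.$$

Each is a sum of martingale differences since the last restart $i_0$. Hence

$$\mathbf E\|\hat g_i-\nabla F(\hat x_i)\|^2\le\frac{3\sigma^2}{q^2}+\frac{9L_F^2}q\sum_{i_0<i'\le i}\mathbf ED_{i'}^2 .$$

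Each $D_{i'}$ affects at most $qJ$ iterations, and $\sum_i\mathbf ED_i^2\le JS$. Summed over $k<K$, these errors are at most $3K\sigma^2/q^2+9L_F^2J^2S$. Also,

$$\sum_{k<K}\mathbf E\|\nabla F(x^k)-\nabla F(\hat x_{\lfloor k/J\rfloor})\|^2\le L_F^2J^2S.$$

Add the two bounds and double. $\square$

**Lemma 7.2 (Stationary point convergence).** Let

$$\frac1\eta=32\rho H+12L_F+4GL_c2^{H/2},\qquad J=\Big\lfloor\frac1{12\eta L_F}\Big\rfloor .$$

Then

$$\frac1K\sum_{k<K}\mathbf E\|\mathcal G^k\|^2\le\frac{2\Delta+G^2/\rho}{\eta K}+\frac{12\sigma^2}{q^2}+\frac{2G^2}{2^H}.$$

The middle term is absent in the finite sum case.

*Proof.* Step 5 of the algorithm gives

$$\langle\mathcal G^k,x^{k+1}-x^k\rangle\le-\frac\eta2\|\mathcal G^k\|^2-\frac{\|x^{k+1}-x^k\|^2}{2\eta}+\eta\|g^k-\nabla F(x^k)\|^2+\eta\|u^k-\mathbf E_jp_j^k\|^2 .$$

Insert this in Lemma 6.2, sum over $k$, and apply Lemmas 6.3 and 7.1:

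$$\begin{aligned}
\frac\eta2\sum_{k<K}\mathbf E\|\mathcal G^k\|^2\le{}&\Delta+\frac{G^2}{2\rho}+\eta K\Big(\frac{6\sigma^2}{q^2}+\frac{G^2}{2^H}\Big)-\Big(\frac1{16\rho H}-2\eta\Big)\sum_{k<K}\mathbf E\zeta_k\\
&-\Big(\frac1{2\eta}-\frac\beta2-2^{H+1}\eta G^2L_c^2-20\eta L_F^2J^2\Big)S .
\end{aligned}$$

We have $2\eta\le1/(16\rho H)$. The three terms subtracted from $1/(2\eta)$ are at most $1/(16\eta)$, $1/(8\eta)$ and $1/(7\eta)$. So the terms in $\zeta_k$ and $S$ can be dropped. $\square$

**Theorem 7.1 (Total complexity).** Let Assumptions 1–4 hold, with $0<\epsilon\le G$ and $0<\delta\le\Delta/G$. Choose $\eta,J$ as in Lemma 7.2 and

$$\rho=\max\Big\{\frac G\delta,2\omega\Big\},\qquad H=\Big\lceil\log_2\frac{6G^2}{\epsilon^2}\Big\rceil,\qquad K=\Big\lceil\frac{9\Delta}{\eta\epsilon^2}\Big\rceil .$$

Take $q=\lceil6\sigma/\epsilon\rceil$ in the online case and $q=\lceil\sqrt{2N_1+N_2}\,\rceil$ in the finite sum case. Then the output of Algorithm 1 satisfies

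$$z_j^k\in\partial r_j(y_j^k)\ \text{ and }\ \|c_j(x^k)-y_j^k\|\le\delta\ \text{ for every }j,\qquad\mathbf E\|\mathcal G^k\|^2\le\epsilon^2 .$$

The algorithm uses $O(q^2+qL_F\Delta\epsilon^{-2})$ samples of $\xi_1,\xi_2$, and

$$O\left(\Big(\frac G\delta+\omega+L_F+\frac{G^2L_c}\epsilon\Big)\frac\Delta{\epsilon^2}\,\log^3\frac{2G}\epsilon\right)$$

block calls.

*Proof.* Lemma 6.1 gives the claims on the blocks. Since $G^2/\rho\le\Delta$, each of the three terms in Lemma 7.2 is at most $\epsilon^2/3$.

A period of $2^H$ iterations draws $2^H(1+H/2)$ indices, and each index costs at most $H+1$ block calls. Also $K\ge288G^2/\epsilon^2\ge2^H$. So there are $O(KH^2)$ block calls, which is the stated bound.

The nested estimator is updated $\lceil K/J\rceil=O(1+L_F\Delta/\epsilon^2)$ times. The first update costs $O(q^2)$, and the later ones cost $O(q)$ on average. $\square$

**Remark 7.1.** The algorithm stores only the $H+1$ checkpoints, their estimates $u$, the nested estimates and the output. Any pair $(y_j^k,z_j^k)$ can be recovered with $H$ block calls. Listing all $m$ pairs, if desired, costs $mH$ more calls.

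**Remark 7.2.** Up to logarithms, the theorem contains the classical smooth and nonsmooth rates.

If each $r_j$ is $L_r$-smooth, an $(\epsilon,\delta)$-stationary point has $\|\nabla\Phi(x)\|\le\epsilon+L_r\delta$. Taking $\delta=\epsilon/L_r$ gives the $\epsilon^{-3}$ rate of SPIDER.

Now let the $r_j$ be convex and the $c_j$ linear. Let $\Phi_{1/(2L)}(x)=\min_{x'}\Phi(x')+L\|x'-x\|^2$ be the Moreau envelope, with $L=L_F$. At an $(\epsilon,\delta)$-stationary point $x$, the subgradient inequalities give

$$\Phi(x')\ge\Phi(x)-2G\delta-\epsilon\|x'-x\|-\tfrac L2\|x'-x\|^2 .$$

At the minimizer $x'$ this yields

$$\|\nabla\Phi_{1/(2L)}(x)\|=2L\|x'-x\|\le4\epsilon+4\sqrt{LG\delta}.$$

Taking $\delta=\epsilon^2/(LG)$ gives the $\epsilon^{-4}$ rate of Davis and Drusvyatskiy (2019).

## 8 Lower Bound

We take $A_j=I$, convex $r_j$ and $x^0=0$ in (2). An algorithm may be randomized and may query $F$ and $\nabla F$ exactly. A block call returns $r_j(x)$, $\partial r_j(x)$ and $\operatorname{prox}_{\gamma r_j}(x)$ for any chosen $j$, $x$ and $\gamma>0$. Only block calls are charged. The total number of queries may be arbitrarily large, but must be bounded independently of the dimension.

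### 8.1 The construction

Let $x=(x_1,\dots,x_T)\in(\mathbb R^D)^T$. For each *stage* $t$, choose orthonormal vectors $w_{t,1},\dots,w_{t,n}$ in the $t$-th factor. Put $\kappa=10^{-4}$ and

$$\theta_t=\frac1{\sqrt n}\sum_iw_{t,i},\qquad s_t(x)=\langle\theta_t,x_t\rangle,\qquad b_t(x)=s_t(x)-\kappa(1+\|x_t\|^2),$$

with $s_0=1$ and $b_{T+1}=0$. We use three auxiliary functions:

- $U$ is the Huber function with $U(0)=0$ whose gradient is the projection onto the ball of radius $5$.
- $\varphi$ vanishes on $(-\infty,0]$, and $\varphi'(a)=\min\{a/\kappa,1\}$ for $a\ge0$.
- $\psi$ is the cubic step that equals $0$ below $1/4$ and $1$ above $3/4$. Its derivative is Lipschitz and lies in $[0,3]$.

Define

$$F(x)=300\sum_{t=1}^T\Big[U(x_t)-\varphi\big(b_t+\psi(b_{t+1})\big)\Big].$$

The penalties will be maxima of the convex functions

$$a_{t,i}(x)=s_{t-1}(x)-\sqrt n\,\langle w_{t,i},x_t\rangle,\qquad W(x)=\tfrac1{40}\max\{10,\|x_1\|,\dots,\|x_T\|\}.$$

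The coordinate $b_t$ affects $F$ only where $b_t\ge-1$. There $\|x_t\|\le2/\kappa$, so $\|\nabla b_t\|\le5$, while $\|\nabla^2b_t\|=2\kappa$. Each $x_t$ occurs in at most two summands. Hence $F$ is $L_0$-smooth for an absolute constant $L_0\ge1$, and is $O(\sqrt T)$-Lipschitz. It satisfies Assumption 1 with $f_1$ the identity and no noise.

Each bracket in $F$ is at least $U(x_t)-\|x_t\|-1\ge-3/2$, and $F(0)=0$. So $F(0)-\inf F\le450T$.

Differentiation gives

$$\nabla_tF=300\big[\nabla U(x_t)-\mu_t(\theta_t-2\kappa x_t)\big],$$

where

$$\mu_t=\varphi'\big(b_t+\psi(b_{t+1})\big)+\varphi'\big(b_{t-1}+\psi(b_t)\big)\psi'(b_t)\in[0,4].$$

The second term is absent for $t=1$. In particular,

$$\langle\nabla_tF(x),x_t\rangle\ge300\|x_t\|\quad\text{if }\|x_t\|>5.\tag{7}$$

**Lemma 8.1 (Points with small gradient).** Suppose $\|\nabla_tF(x)\|\le3$ for all $t$, and $\|x_T-\theta_T\|>0.02$. Then

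$$x_t=\alpha_t\theta_t+h_t,\qquad 0\le\alpha_t\le1,\qquad \|h_t\|\le\|\nabla_tF(x)\|/300.$$

With $\alpha_0=1$, there is a stage $t^*$ such that

$$\alpha_{t^*-1}-\alpha_{t^*}\ge0.96,\qquad\alpha_{t-1}-\alpha_t\le0.03\ \ (t\ne t^*),\qquad\langle\nabla F(x),\theta_{t^*}\rangle\le0.1 .$$

*Proof.* By (7), $\|x_t\|\le5$, so $\nabla U(x_t)=x_t$. The decomposition holds with

$$\alpha_t=\frac{\mu_t}{1+2\kappa\mu_t},\qquad h_t=\frac{\nabla_tF}{300(1+2\kappa\mu_t)}.$$

Thus $\|h_t\|\le0.01$, $\|x_t\|\le4.01$ and $|b_t-\alpha_t|\le0.02$. Call $t$ *on* if $b_t+\psi(b_{t+1})\ge\kappa$, and *off* otherwise.

If $t$ is on, then $\mu_t\ge1$, so $b_t\ge0.97$. This gives $\psi'(b_t)=0$, hence $\mu_t=1$, $\alpha_t\in[0.99,1]$ and $\|x_t-\theta_t\|\le0.02$. It also gives $\psi(b_t)=1$, so the preceding stage is on.

If $t$ is off, then $b_t<\kappa$. Hence $\alpha_t\le0.03$, $\|x_t\|\le0.04$ and $s_t\le3\kappa$.

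Stage $T$ is off by hypothesis. Let $t^*$ be the first stage that is off. All later stages are off, which gives the bounds on $\alpha$. Finally,

$$\langle\nabla F,\theta_{t^*}\rangle=300\big[s_{t^*}-\mu_{t^*}(1-2\kappa s_{t^*})\big]\le900\kappa.\qquad\square$$

### 8.2 Mean-square case

Let $m\ge n$. Give each index $j$ a type $i(j)\in[n]$, so that each type has frequency at most $2/n$. Put

$$r_j=\max\{W,a_{1,i(j)},\dots,a_{T,i(j)}\}.$$

This function is convex, nonnegative and $2\sqrt n$-Lipschitz, with $r_j(0)=1$. So $\Phi(0)-\inf\Phi\le451T$.

**Lemma 8.2 (Location of stationary points).** Every $\big(\frac12,\frac1{100\sqrt n}\big)$-stationary point satisfies $\|x_T-\theta_T\|\le0.02$.

*Proof.* Suppose not, and let $(y_j,z_j)$ be as in Definition 4.1.

Each $z_j$ is a vector of norm at most $1$ plus a vector of norm at most $\sqrt n$ in $\operatorname{span}\{w_{t,i(j)}\}_t$. These spans are orthogonal for different types. Hence $\|\mathbf E_jz_j\|\le1+\sqrt2$ and $\|\nabla F(x)\|\le3$. Lemma 8.1 applies, with $\sum_t\|h_t\|^2\le10^{-4}$.

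Let $E_j=\sqrt n\max_t|\langle w_{t,i(j)},h_t\rangle|$. Bessel's inequality gives $\mathbf E_jE_j^2\le2\cdot10^{-4}$. For every $t$,

$$\big|a_{t,i(j)}(y_j)-(\alpha_{t-1}-\alpha_t)\big|\le0.01+E_j+2\sqrt n\,\|y_j-x\| .$$

By Markov's inequality, the last two terms are both at most $0.1$ for at least $94\%$ of the indices $j$. For these $j$, the piece of stage $t^*$ is at least $0.75$ at $y_j$, the other pieces are at most $0.24$, and $W(y_j)=1/4$. So $z_j=\nabla a_{t^*,i(j)}$ and $\langle z_j,\theta_{t^*}\rangle=-1$.

For all other $j$, $\langle z_j,\theta_{t^*}\rangle\le1$. Therefore

$$\langle\nabla F(x)+\mathbf E_jz_j,\theta_{t^*}\rangle\le0.1-0.88<-\tfrac12,$$

a contradiction. $\square$

**Lemma 8.3 (Hiding).** Let the frames $(w_{t,i})_i$ be independent and uniformly random, and let $n_0=\lfloor\kappa^2n/4\rfloor\ge1$. If $D$ is large enough, an algorithm with at most $n_0T$ block calls outputs $x$ with $\|x_T-\theta_T\|\ge0.99$, with probability at least $0.95$.

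*Proof.* Run the algorithm against a simulated oracle, in $T$ phases of $n_0$ block calls each. In phase $t$, all frames of earlier stages are revealed, and a call to block $j$ also reveals $w_{t,i(j)}$.

The oracle answers with truncated functions. In $r_j$ it drops the pieces of stages after $t$. In $F$ it drops the $\varphi$-terms of stages $t,\dots,T$ and replaces $\psi(b_t)$ by $0$. The answers depend only on revealed vectors.

Call a point $y$ *blind* if every unrevealed vector satisfies

$$|\langle w_{t',i},y_{t'}\rangle|\le\frac{\kappa}{2\sqrt n}\|y_{t'}\| .$$

Every query point, every returned proximal point and the output are determined by the random seed and the vectors revealed so far. Given these, an unrevealed vector is uniform on the unit sphere of a subspace of dimension at least $D-n$. By Chebyshev's inequality, it violates the bound with probability at most $4n/(\kappa^2(D-n))$. For large $D$, a union bound makes all these points blind with probability at least $0.95$.

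Let $y$ be blind in phase $t$, and let $t'\ge t$. At most $n_0$ vectors of stage $t'$ are revealed, so

$$s_{t'}(y)\le\big(\sqrt{n_0/n}+\kappa/2\big)\|y_{t'}\|\le\kappa\|y_{t'}\| .$$

Hence $b_{t'}(y)<0$. For $t'>t$ we also get

$$a_{t',i}(y)\le\kappa\|y_{t'-1}\|+\tfrac\kappa2\|y_{t'}\|<W(y).$$

So the truncated and true functions agree near $y$. Values and subdifferentials at blind points are therefore correct. Blind proximal points are correct too, because a local minimizer of the convex proximal objective is global.

On this event, the simulated run is the true run. Its output has $s_T(x)\le\kappa\|x_T\|$, so $\|x_T-\theta_T\|^2\ge1-\kappa^2$. $\square$

### 8.3 Blockwise case

Fewer penalties suffice for the blockwise criterion. Take $n=1$ and write $a_t=s_{t-1}-s_t$. For $m\ge2M$, form $2M$ disjoint groups of indices. Each group has frequency $\pi=\lfloor m/(2M)\rfloor/m\ge1/(4M)$.

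Independently for each stage $t$, choose its *owner* uniformly among the $M$ groups whose number has the parity of $t$. Put

$$r_j=\pi^{-1}\max\big\{W,\ a_t:\ j\text{ belongs to the owner of }t\big\}.$$

This function is convex and $6M$-Lipschitz. Since $r_j\ge1/(4\pi)$, with equality at $0$ unless $j$ belongs to the owner of stage $1$, we again have $\Phi(0)-\inf\Phi\le451T$.

**Lemma 8.4.** Every blockwise $(\frac12,\frac1{100})$-stationary point satisfies $\|x_T-\theta_T\|\le0.02$. For random $\theta_t$ and large $D$, an algorithm with at most $MT/200$ block calls outputs $x$ with $\|x_T-\theta_T\|\ge0.99$, with probability at least $0.9$.

*Proof.* Let $x$ be such a stationary point. In the $t$-th factor of $\mathbf E_jz_j$, the affine pieces contribute a vector of norm at most $1$. The function $W$ contributes a nonnegative combination of vectors $(y_j)_t$ of norm at least $10$, each within $0.01$ of $x_t$.

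That combination has nonnegative inner product with $x_t$. So (7) forces $\|x_t\|\le5$, and then the combination vanishes. Thus $\|\nabla_tF(x)\|\le3/2$ for all $t$.

If $\|x_T-\theta_T\|>0.02$, Lemma 8.1 applies. For all $j$ it gives $a_{t^*}(y_j)\ge0.92$, and $a_t(y_j)\le0.07<W(y_j)=1/4$ for $t\ne t^*$. So $\langle\mathbf E_jz_j,\theta_{t^*}\rangle=-1$, which contradicts stationarity.

For the second claim, use the simulation of Lemma 8.3 with new phases. Phase $t$ ends at the first call to the owner of stage $t$, and that call reveals $\theta_t$. By parity, this group does not own stage $t+1$. So every dropped piece involves only unrevealed vectors. As before, with probability at least $0.95$ all points are blind and the simulation is exact.

During phase $t$, the simulated answers reveal about its owner only which groups have been ruled out. Given the past, the phase ends within $M/100$ calls with probability at most $1/100$. Finishing all phases within $MT/200$ calls requires at least $T/2$ such short phases. By Markov's inequality, this has probability at most $1/50$. Otherwise $\theta_T$ is unrevealed at the end, and blindness gives the claim. $\square$

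**Theorem 8.1 (Lower complexity bound).** There are absolute constants $c,C>0$ with the following property. Let $\epsilon\le cG$ and $G\delta\le c\Delta$. For every algorithm with at most

$$c\,\frac{G\Delta}{\delta\epsilon^2}$$

block calls, and in each case below, there is an instance of (2) on which the stated event has probability at most $1/10$. The instance has $L$-smooth $F$, convex $G$-Lipschitz $r_j$, $A_j=I$ and gap at most $\Delta$.

(a) If $m\ge G^2/\epsilon^2$ and $\delta\ge C\epsilon^2/(LG)$: the output is $(\epsilon,\delta)$-stationary.

(b) If $m\ge G/\epsilon$ and $\delta\ge C\epsilon/L$: the output is blockwise $(\epsilon,\delta)$-stationary.

(c) If $m\ge G^2/\epsilon^2$ and $\delta=C\epsilon^2/(LG)$: the output satisfies $\|\nabla\Phi_{1/(2L)}(x)\|\le\epsilon$. Here the number of calls is of order $LG^2\Delta/\epsilon^4$.

*Proof.* Replace each function $f$ of the construction by $2\epsilon\tau f(\cdot/\tau)$, and take $T=\lfloor\Delta/(902\epsilon\tau)\rfloor$. The gap is at most $\Delta$, and the smoothness constant is $2\epsilon L_0/\tau$.

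For (a) and (c), use Section 8.2 with $n=\lfloor G^2/(16\epsilon^2)\rfloor$ and $\tau=100\sqrt n\,\delta$. For (b), use Section 8.3 with $M=\lfloor G/(12\epsilon)\rfloor$ and $\tau=100\delta$.

The penalties are then $G$-Lipschitz, and the tolerances in Lemmas 8.2 and 8.4 become $(\epsilon,\delta)$. For large $C$, the conditions on $\delta$ give $2\epsilon L_0/\tau\le L$. For small $c$, the integers $n_0$, $M$ and $T$ are positive. In their respective cases, $n_0T$ and $MT$ are of order $G\Delta/(\delta\epsilon^2)$.

By Lemmas 8.2–8.4, with probability at least $0.9$ the output is at distance at least $0.9\tau$ from every stationary point of the relevant kind. By averaging, the same holds for some fixed instance. This proves (a) and (b).

For (c), suppose $\|\nabla\Phi_{1/(2L)}(x)\|\le\epsilon$. The minimizer $x'$ in the envelope satisfies $\operatorname{dist}(0,\partial\Phi(x'))\le\epsilon$, so it is $(\epsilon,0)$-stationary. But $\|x'-x\|\le\epsilon/(2L)<0.9\tau$, which the preceding paragraph excludes. $\square$

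**Remark 8.1.** By Markov's inequality, Algorithm 1 returns a blockwise $(2\epsilon,\delta)$-stationary point with probability at least $3/4$. So for (2) with convex penalties and $\delta\le G/L$, Theorems 7.1 and 8.1 agree in the stated ranges up to the factor $\log^3(2G/\epsilon)$. We do not know whether a logarithm is necessary. At $\delta=\epsilon$, we also do not determine the optimal dependence on $m$ below $1/\epsilon$, or below $\epsilon^{-2}$ for the mean-square criterion.
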